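# Implicit Parallelism for Whole Runs: A Polynomial Population Follows the Infinite-Population Genetic Algorithm for Exponentially Long

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gao showed that a population linear in the encoding length $l$ samples all $3^l$ schemata accurately in one generation. We prove a principle of implicit parallelism for an entire run. If the population size is at least $(l/\epsilon)^{O(1)}\ln(3T/\delta)$, then with probability $1-\delta$ the frequencies of all schemata in all $T$ generations agree, within $\epsilon$, with one trajectory of the infinite-population model that is perturbed by at most $\epsilon$ in total variation per generation. The theorem holds for every crossover and mutation operator. It allows tournament selection with any fitness function, and proportional selection with a bounded fitness ratio. No stability or mixing assumption is made, and the run may be exponentially long. The perturbation cannot be omitted, the logarithmic dependence on $T$ is optimal, and at least linear dependence on $l$ is necessary. We also show that the infinite-population model, despite its $2^l$ coordinates, can protect only polynomially many bits against such perturbations.

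**Keywords:** Genetic algorithms, Population size, Implicit parallelism, Infinite-population model, Pseudo-orbit, Quadratic dynamical systems

## I. Introduction

The principle of implicit parallelism holds that a genetic algorithm (GA) processes far more schemata than it has individuals [1]. Bertoni and Dorigo [2] showed that Holland's estimate of their number depends on how the population size $N$ is related to the encoding length $l$. Gao [3] then recast the principle as a uniform law of large numbers: when $N$ is of order $l/\epsilon^2$, every schema receives its expected share of the next generation up to an error $\epsilon$.

The purpose of such a bound is to justify reasoning about a GA through its expected behavior, which is described by the infinite-population model [4], [5]. Gao's bound compares each generation with the finite population just before it. Three difficulties stand between this and a statement about the run.

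(1) Sampling errors can be multiplied by a constant in every generation. Exact tracking of the model may require an exponential population (Proposition 4.1).

(2) The model has $2^l$ coordinates. A population of polynomial size is typically at almost maximal total variation distance from the distribution that generated it, so the run is not itself an approximate trajectory.

(3) Genetic drift acts on the time scale $N$, and a run may be much longer than this.

Earlier work avoids one or more of these difficulties by restricting the problem. Nix and Vose [4] fix $l$ and the number of generations and let $N\to\infty$. The theory of asymptotic pseudotrajectories [6] also works in fixed dimension. Rabani, Rabinovich and Sinclair [7] obtain a polynomial population for crossover without selection. Borghi [8] treats selection, crossover and mutation together in a continuous space, with an error bound that grows exponentially in time. Time-uniform estimates are known under mixing or stability hypotheses [9], [10], and particle simulations have been analyzed for particular quadratic systems [11]. For general quadratic systems, which were introduced as a model of GAs in [12], Arora, Rabani and Vazirani [13] proved that simulation is PSPACE-hard. Thus no general polynomial bound for exact tracking can be expected.

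In this paper we show that all three difficulties disappear when the error is measured backward, as a perturbation of the model. Our main result, Theorem 3.1, gives the following principle.

> *With a population polynomial in the problem size, a GA processes all schemata, for exponentially many generations, as an infinite population would if a small fraction of each generation were replaced.*

Every conclusion about schema frequencies in the infinite-population model that tolerates small perturbations therefore holds for a polynomial population. The same argument limits the parallelism of the infinite population itself: it has at most $2^{\mathrm{poly}(l)}$ noise-tolerant attractors (Theorem 4.1).

The proof first constructs approximate trajectories on short windows. This step is a variational form of the idea that a little conditioning removes correlations [14], [15], which Blanc and Valiant [16] used to compare statistical adversaries. The main work is to join the windows. We prove that two approximate trajectories that pass certain statistical tests can be connected in polynomial time, even if their supports are disjoint. The underlying reason is that an individual of $l$ bits can carry strong evidence about only $O(l)$ of its ancestors in a given generation, once rare types are removed. We also borrow Maurey's sampling argument [17], the description of a feedback law by its responses [18], and the use of Markov's inequality in the polynomial method [19].

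Section II defines the model and the criterion for the population size. Section III proves the main theorem. Section IV gives consequences and lower bounds, and Section V concludes.

## II. Genetic Algorithms, Pseudo-Orbits and a Criterion for the Population Size

Let $S=\{0,1\}^l$, and let $\Delta$ be the set of probability distributions on $S$. Elements of $\mathbb R^S$ are row vectors, with $\|\mu\|=\sum_x|\mu(x)|$ and $\mu(g)=\sum_x\mu(x)g(x)$. A *test* is a function $g:S\to[-1,1]$. Subsets of $S$ are identified with their indicators. For a finite family $F$ of tests, put $\|\mu\|_F=\max_{g\in F}|\mu(g)|$.

A GA is specified by an initial distribution $\mu_0\in\Delta$ and a map $G:\Delta\to\Delta$. Here $G\mu$ is the distribution of one offspring of a population with frequencies $\mu$, that is, the sampling distribution of [3].

**GA**

Step 1: Draw $N$ independent individuals from $\mu_0$. Let $P_0$ be their empirical distribution.

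Step 2: Given $P_t$, draw $N$ independent individuals from $GP_t$. Let $P_{t+1}$ be their empirical distribution, and repeat.

The infinite-population model is the iteration $\mu_{t+1}=G\mu_t$.

A *kernel with $r$ parents*, $r\ge2$, is a map $K:S^r\to\Delta$. We extend it multilinearly to $(\mathbb R^S)^r$ and write $K[\mu]=K(\mu,\dots,\mu)$. Symmetrizing $K$ does not change $K[\mu]$, so all kernels are taken to be symmetric. Note that $\|K(\mu_1,\dots,\mu_r)\|\le\prod_i\|\mu_i\|$.

The *slices* of a test $g$ are the at most $2^{l(r-1)}$ tests $y\mapsto K(y,y_2,\dots,y_r)(g)$. Denote their family by $\mathrm{Sl}(g)$. Changing one argument at a time gives

$$|K[\mu](g)-K[\nu](g)|\le r\|\mu-\nu\|_{\mathrm{Sl}(g)},\qquad \mu,\nu\in\Delta. \tag{1}$$

**Definition 2.1** Let $r\ge 2$ be an integer. The map $G$ is *$r$-local* if for every integer $j\ge1$ there is a kernel $K$ with $rj$ parents such that $\|G\mu-K[\mu]\|\le2^{-j}$ for all $\mu\in\Delta$.

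**Remark 2.1:** Let a child be produced from two independently selected parents by any random rule. With tournaments of size $s$, the map $G$ is given exactly by a kernel with $2s$ parents, whatever the fitness function.

With proportional selection and $\max f/\min f\le n$, where $n$ is an integer, $G$ is $6n$-local. Indeed, select each parent by rejection sampling from $3nj$ trials, accepting $x$ with probability $f(x)/\max f$. All trials fail with probability at most $e^{-3j}$, so the error is at most $4e^{-3j}\le2^{-j}$. This covers the canonical GA of [3] with any crossover and mutation probabilities.

**Definition 2.2** A sequence $\nu_0,\dots,\nu_T\in\Delta$ is an *$\epsilon$-pseudo-orbit* of $G$ if $\|\nu_{t+1}-G\nu_t\|\le\epsilon$ for all $t<T$. A pseudo-orbit of a kernel $K$ means one of the map $\mu\mapsto K[\mu]$.

**Definition 2.3** Let $\mathcal C$ be a nonempty class of subsets of $S$. A population size $N$ is *$(\epsilon,\delta,T)$-faithful over $\mathcal C$* if, with probability at least $1-\delta$, there is an $\epsilon$-pseudo-orbit $\nu_0,\dots,\nu_T$ of $G$ with

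$$\|\nu_0-\mu_0\|\le\epsilon\qquad\text{and}\qquad \max_{0\le t\le T}\|P_t-\nu_t\|_{\mathcal C}\le\epsilon .$$

The pseudo-orbit may depend on the run. Its errors are measured in the full norm $\|\cdot\|$, so it changes at most an $\epsilon/2$ fraction of each generation.

## III. The Population Size for a Whole Run

**Theorem 3.1** There is an absolute constant $c$ with the following property. Let $G$ be $r$-local, let $\mu_0\in\Delta$, and let $|\mathcal C|\le3^h$ with $h\ge l$. For all $0<\epsilon,\delta<1$ and $T\ge1$, every population size

$$N\ge\Big(\frac{rh}{\epsilon}\Big)^{c}\ln\frac{3T}{\delta} \tag{2}$$

is $(\epsilon,\delta,T)$-faithful over $\mathcal C$. In particular, $h=l$ suffices for the class of all schemata.

The proof uses four lemmas. The first handles a short window. It allows the tests to depend on the pseudo-orbit, and it bounds the number of pseudo-orbits needed.

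**Lemma 3.1** Let $K$ be a kernel with $r$ parents, let $W,H\ge1$, and let $0<\gamma,\delta<1$. To each $\gamma$-pseudo-orbit $\nu=(\nu_0,\dots,\nu_W)$ of $K$, assign a family $F(\nu)$ of at most $e^H$ tests. Put

$$\lambda=\frac{32\,(H+r^3l+\ln(4W+4))}{\gamma^2},\qquad \Lambda=\lambda l(W+1),$$

and suppose that $N\ge8(\Lambda+\ln(1/\delta))/\gamma^2$ and $\sup_\mu\|G\mu-K[\mu]\|\le\gamma/4$. Let $P_0,\dots,P_W$ be random distributions, taking finitely many values, such that

$$\mathbb E\exp\big(s\,(P_{t+1}-GP_t)(g)\big)\le e^{s^2/2N} \tag{3}$$

for every $t<W$, every test $g$ and every real $s$.

Then there is a nonrandom list of at most $\lceil2^{\Lambda+1}\ln(1/\delta)\rceil$ $\gamma$-pseudo-orbits of $K$ such that, with probability at least $1-\delta$, some member $\nu$ satisfies

$$\|P_t-\nu_t\|_{F(\nu)}\le\gamma\qquad(0\le t\le W). \tag{4}$$

If $P_0-\mu_0$ also satisfies the bound in (3), then the list can be chosen with $\|\nu_0-\mu_0\|\le\gamma$ for all its members.

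Proof. Let $\mathcal E$ be an event with $\mathbb P(\mathcal E)>\delta$. By compactness, choose $\nu\in\Delta^{W+1}$ maximizing

$$Z(\nu)=\mathbb E\Big[1_{\mathcal E}\prod_{t=0}^W\prod_{x\in S}\nu_t(x)^{\lambda P_t(x)}\Big],\qquad 0^0=1 .$$

Uniform distributions show that the maximum $Z$ is at least $2^{-\Lambda}\mathbb P(\mathcal E)$. Let $\mathbb Q$ be the probability measure whose density with respect to $\mathbb P$ is the integrand divided by $Z$. It is supported on $\mathcal E$, and $\mathbb Q\le\mathbb P/Z$.

For any $\phi:S\to\mathbb R$, replacing $\nu_t$ by $\nu_te^\phi/\nu_t(e^\phi)$ cannot increase $Z$. Hence $\mathbb E_{\mathbb Q}e^{\lambda P_t(\phi)}\le\nu_t(e^\phi)^\lambda$. Taking $\phi=sg/\lambda$ and using Lemma A.1, we obtain for every test $g$

$$\mathbb E_{\mathbb Q}\exp\big(s(P_t-\nu_t)(g)\big)\le e^{s^2/2\lambda}. \tag{5}$$

In particular $\mathbb E_{\mathbb Q}P_t=\nu_t$. By (1), (5) and Lemma A.2,

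$$\mathbb E_{\mathbb Q}\big|K[P_t](g)-K[\nu_t](g)\big|\le r\sqrt{2rl/\lambda}\le\gamma/4 .$$

Let $Y=(P_{t+1}-GP_t)(g)$. Jensen's inequality and (3) give $s\,\mathbb E_{\mathbb Q}Y\le\ln(1/Z)+s^2/2N$ for all $s$, so

$$|\mathbb E_{\mathbb Q}Y|\le\sqrt{2\ln(1/Z)/N}\le\gamma/2 .$$

These two estimates and the bound on $G-K$ give $|(\nu_{t+1}-K[\nu_t])(g)|\le\gamma$ for every test. Thus $\nu$ is a $\gamma$-pseudo-orbit. The argument for $Y$ also gives the assertion about $\nu_0$.

By (5) and Lemma A.2, the $\mathbb Q$-probability that (4) fails is at most $2(W+1)e^{H-\lambda\gamma^2/2}\le1/2$. So (4) holds on a subset of $\mathcal E$ of $\mathbb P$-probability at least $Z/2\ge2^{-\Lambda-1}\mathbb P(\mathcal E)$.

Start with $\mathcal E$ equal to the whole space. Add $\nu$ to the list, remove this subset, and repeat while $\mathbb P(\mathcal E)>\delta$. After $n$ steps the remaining probability is at most $\exp(-n2^{-\Lambda-1})$. Q.E.D.

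The population required by Lemma 3.1 grows with the window length. To join windows, we must control the derivative of the dynamics, whose norm can grow like $r^t$. The next lemma removes rare types and then splits the derivative into a part that stays bounded and a part of bounded density.

**Lemma 3.2** Let $K_0,\dots,K_{B-1}$ be kernels with $r$ parents, let $\nu_t\in\Delta$ satisfy $\nu_{t+1}=K_t[\nu_t]$, and let $0<\eta<1$. Put $p_t(y,z)=K_t(y,\nu_t,\dots,\nu_t)(z)$. There are numbers $1\le A,M\le(rlB/\eta)^{O(1)}$, depending only on $r,l,B,\eta$, sets $R_t\subseteq S$, and nonnegative matrices $\Gamma_{s,t}$ for $0\le s\le t\le B$, such that:

(a) $\nu_t(R_t)\le\eta$ for all $t$.

(b) $\Gamma_{s,s}$ is the identity, and every row sum of $\Gamma_{s,t}$ is at most $A$.

(c) Write $\chi_t=1_{S\setminus R_t}$ and $L_t(y,z)=r\,p_t(y,z)\chi_{t+1}(z)$. For $s\le t<B$, the matrix $\Theta_{s,t}=\Gamma_{s,t}L_t-\Gamma_{s,t+1}$ satisfies

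$$0\le\Theta_{s,t}(y,z)\le M\nu_{t+1}(z).$$

Proof. Put

$$a=\frac{(B+1)(l+2)}{\eta},\quad A=ra,\quad q=\frac1{4r^2A^2B},\quad M_0=\frac{l+1+B\log_2r}{q},\quad M=AM_0 .$$

A *path* is a sequence $(y_s,\dots,y_t)$ in $S$, indexed by consecutive times. Its weight is $\prod_{u=s}^{t-1}r\,p_u(y_u,y_{u+1})$.

We define *candidate*, *open* and *live* paths by downward induction on $s$ and, for fixed $s$, upward induction on $t$. Let $C_{s,t}(y,z)$, $O_{s,t}(y,z)$ and $\Pi_{s,t}(y,z)$ be the total weights of the paths of these three kinds from $y$ at time $s$ to $z$ at time $t$. Put $o_{s,t}(y)=\sum_zO_{s,t}(y,z)$.

* Every one-point path is open.
* For $t>s$, a path is a candidate if $(y_s,\dots,y_{t-1})$ is open, $(y_{s+1},\dots,y_t)$ is live, and $\sum_{u=s}^{t-1}o_{s,u}(y_s)\le a$.
* A candidate is open if $C_{s,t}(y_s,y_t)>M_0\nu_t(y_t)$.
* Put $R_s=\{y:\sum_{t=s}^Bo_{s,t}(y)>a\}$. An open path is live if $y_s\notin R_s$.

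Prefixes of an open path are open, and its proper suffixes are live. Every subpath of a live path is live. Moreover $o_{s,t}(y)\le r\,o_{s,t-1}(y)$, and $o_{s,t}(y)=0$ if $o_{s,t-1}(y)>a$. Therefore

$$o_{s,t}(y)\le A,\qquad \sum_{t\ge s}\sum_z\Pi_{s,t}(y,z)\le a . \tag{6}$$

*Step 1: proof of (b) and (c).* The $(y,z)$ entry of $\Pi_{s,t}L_t-\Pi_{s,t+1}$ is the weight of the paths from $y$ to $z$ that are not live, although $(y_s,\dots,y_t)$ is live and $z\notin R_{t+1}$.

For such a path, let $u\le t$ be the largest index for which $(y_u,\dots,y_{t+1})$ is not live. Since $y_u\notin R_u$, this suffix is a candidate that is not open. Hence $C_{u,t+1}(y_u,z)\le M_0\nu_{t+1}(z)$. The prefix $(y_s,\dots,y_u)$ is live. Summing over $u$ and $y_u$ and using (6), the entry lies between $0$ and $aM_0\nu_{t+1}(z)$.

Set $\Gamma_{s,t}=r\,p_s\Pi_{s+1,t}$ for $t>s$. Then (b) follows from (6), and (c) follows for $t>s$ from the bound just proved. Also $\Theta_{s,s}=0$.

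*Step 2: an exponential moment.* Fix $s<t$. Take a complete $r$-ary tree with leaves at level $s$ and root at level $t$. Label the leaves independently with law $\nu_s$. Label each node at level $b+1$ by applying $K_b$ to the labels of its $r$ predecessors. A label at level $b$ has law $\nu_b$, and the labels from a fixed node up to the root form a Markov chain with transitions $p_b$. Call a leaf *open at $v$* if it lies below $v$ and the labels from it up to $v$ form an open path.

Let $Y_i$ denote the leaf labels. We claim that if $f:S\to[0,1]$ and $\nu_s(f)\le q$, then

$$\mathbb E\prod_{i\text{ open at the root}}(1+f(Y_i))\le2 . \tag{7}$$

For a node $v$ at level $b$, let $\psi_b$ be the expectation of $\sum_I\prod_{i\in I}f(Y_i)$, where $I$ ranges over the nonempty sets of leaves open at $v$. Let $\varphi_b$ be the contribution of the sets $I$ that are contained in no smaller subtree. Then $\varphi_s=\psi_s\le q$.

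For $b>s$, a set counted by $\varphi_b$ meets at least two of the $r$ independent subtrees below $v$, and its leaves are open at the roots of those subtrees. Thus

$$\varphi_b\le(1+\psi_{b-1})^r-1-r\psi_{b-1}.$$

Next, group the sets counted by $\psi_b$ according to the root $v'$ of the smallest subtree containing them, and let $b'$ be its level. Their leaves are open at $v'$, and the path from $v'$ to $v$ is open. Given the subtree of $v'$ and its label $y$, the latter event has probability $r^{-(b-b')}o_{b',b}(y)$. There are $r^{b-b'}$ choices of $v'$, so (6) gives

$$\psi_b\le A\sum_{b'=s}^b\varphi_{b'} .$$

If $\psi_{b-1}\le2Aq$, then $r\psi_{b-1}\le1$ and $\varphi_b\le(2rAq)^2=q/B$. By induction, $\psi_b\le2Aq\le1$ for all $b$. The left side of (7) is $1+\psi_t$, which proves the claim.

*Step 3: proof of (a).* For $\nu_t(z)>0$, let $J(z)$ be the expected number of leaves open at the root, given that the root has label $z$. Put $U=\{y:O_{s,t}(y,z)>0\}$. By the definition of an open path,

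$$J(z)=\sum_y\frac{\nu_s(y)O_{s,t}(y,z)}{\nu_t(z)}\ge M_0\,\nu_s(U).$$

Apply (7) to $f=\alpha1_U$, where $\alpha=\min(1,q/\nu_s(U))$. On the event that the root has label $z$, all open leaves have labels in $U$ almost surely. Since $1+\alpha\ge2^\alpha$, Jensen's inequality yields

$$\nu_t(z)\,2^{\alpha J(z)}\le2 .$$

If $\alpha=1$, then $J(z)\le\log_2(2/\nu_t(z))$. Otherwise $\alpha J(z)\ge qM_0$, so $\nu_t(z)\le2^{-l}r^{-B}$, while trivially $J(z)\le r^B$. The entropy of $\nu_t$ is at most $l$ bits, and hence

$$\nu_s(o_{s,t})=\sum_z\nu_t(z)J(z)\le(l+1)+1 .$$

This bound also holds for $t=s$. Markov's inequality gives $\nu_s(R_s)\le(B+1)(l+2)/a=\eta$. Q.E.D.

To handle the nonlinear terms, we need a fact about polynomials. Let $\Omega$ be a finite set, and let $p$ be a polynomial on $\mathbb R^\Omega$ with values in $\mathbb R$ or $\mathbb R^S$. Write its homogeneous parts as

$$p_j(x)=\sum_{\omega_1,\dots,\omega_j}\Psi_j(\omega_1,\dots,\omega_j)\,x_{\omega_1}\cdots x_{\omega_j}$$

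with $\Psi_j$ symmetric, and define

$$|p|_\varrho=\sum_j\varrho^j\max_{\omega_1,\dots,\omega_j}\|\Psi_j(\omega_1,\dots,\omega_j)\|.$$

Symmetrizing an array does not increase its largest entry. Hence $|K(p^1,\dots,p^r)|_\varrho\le\prod_i|p^i|_\varrho$ for every kernel $K$.

**Lemma 3.3** Let $\mathcal P$ be a finite set of real polynomials on $\mathbb R^\Omega$, let $n,X\ge1$, and let $0<\kappa,\varrho\le1/2$. There is a family $\Phi$ of functions $\Omega\to[-1,1]$ with

$$\ln|\Phi|\le\ln|\mathcal P|+\big(nX\ln(2|\Omega|)/\kappa\varrho\big)^{O(1)}$$

such that $\|x\|\le X$ and $\|x\|_\Phi\le\kappa\varrho/2$ imply

$$|p_j(x)|\le\kappa^j|p|_\varrho\qquad(p\in\mathcal P,\ 1\le j\le n).$$

Proof. Put $k=\lceil8nX^2\ln(2|\Omega|)/(\kappa\varrho)^2\rceil$. Let $V$ be the set of averages of $k$ vectors, each equal to $0$ or to $\pm X$ times a coordinate vector.

Take $p\in\mathcal P$, indices $0\le i<j\le n$, and vectors $x^1,\dots,x^i\in V$. Contract the first $i$ arguments of $\Psi_j$ with these vectors, obtaining an array $\Psi^{(i)}$. If it is nonzero, put into $\Phi$ all the functions

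$$\omega\mapsto\Psi^{(i)}(\omega,\omega_{i+2},\dots,\omega_j)/\|\Psi^{(i)}\|_\infty .$$

Then $|\Phi|\le|\mathcal P|\,n^2(2|\Omega|+1)^{kn}|\Omega|^n$.

Given $x$, draw $k$ independent vectors, each equal to $X\,\mathrm{sign}(x_\omega)$ times the $\omega$-th coordinate vector with probability $|x_\omega|/X$, and equal to $0$ otherwise. Their average lies in $V$ and has mean $x$. Let $x^1,\dots,x^j$ be independent such averages. By Lemmas A.1 and A.2, conditionally on $x^1,\dots,x^i$,

$$\mathbb E\|\Psi^{(i+1)}\|_\infty\le\|\Psi^{(i)}\|_\infty\Big(\frac{\kappa\varrho}2+X\sqrt{\frac{2n\ln(2|\Omega|)}k}\Big)\le\kappa\varrho\,\|\Psi^{(i)}\|_\infty .$$

Since $p_j(x)=\mathbb E\Psi^{(j)}$, we obtain $|p_j(x)|\le(\kappa\varrho)^j\|\Psi_j\|_\infty$. Q.E.D.

We can now connect pseudo-orbits that are close only in a statistical sense.

**Lemma 3.4** Let $K$ be a kernel with $r$ parents, let $0<\eta\le1/10$, and let $|\mathcal C|\le3^h$ with $h\ge l$. There are $B,H\ge1$ and $0<\gamma\le\eta$, depending only on $r,l,h,\eta$, with $B,H,1/\gamma\le(rh/\eta)^{O(1)}$, for which the following holds.

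Every $\gamma$-pseudo-orbit $\nu=(\nu_0,\dots,\nu_B)$ of $K$ has a family $F(\nu)\supseteq\mathcal C$ of at most $e^H$ tests with this property. If $\sigma\in\Delta$ and a $\gamma$-pseudo-orbit $\rho_0,\dots,\rho_B$ of $K$ satisfy

$$\|\sigma-\nu_0\|_{F(\nu)}\le\gamma,\qquad\|\rho_t-\nu_t\|_{F(\nu)}\le\gamma\quad(0\le t\le B),$$

then there is a $12\eta$-pseudo-orbit $\hat\sigma_0,\dots,\hat\sigma_B$ of $K$ with $\hat\sigma_0=\sigma$, $\hat\sigma_B=\rho_B$ and $\|\hat\sigma_t-\nu_t\|_{\mathcal C}\le\eta$ for all $t$.

Proof. Put $\theta=1-\eta$ and $B=\lceil(l+\ln(1/\eta))/\eta\rceil$, so that $2^l\theta^B\le\eta$. Take $A,M$ from Lemma 3.2, and define in order

$$\varrho=\frac1{16r^2(B+1)^2A^2},\qquad \varrho_1=2(B+1)A\varrho,\qquad \tau=\frac\eta{20r},\qquad m=\Big\lceil l+B\log_2(2r)+\log_2\frac1\tau\Big\rceil,$$

$$\Xi=\frac{12m^2}\eta,\qquad\beta=\frac\eta\Xi,\qquad\kappa=\min\Big(\tau,\frac\beta{2M}\Big),\qquad\gamma=\frac{\kappa\varrho}{12r(B+1)\Xi}.$$

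Note that $\varrho\le\varrho_1\le1/(32r)$ and $4r^2\varrho_1^2=\varrho$.

*Step 1: making $\nu$ an exact orbit.* Let $c_t(z)=(1-\nu_{t+1}(z)/K[\nu_t](z))_+$, with value $0$ where the denominator vanishes. Then $K[\nu_t](c_t)\le\gamma/2$.

Define $K_t$ by applying $K$ and then, with probability $c_t(z)$, replacing the child $z$ by a sample from the normalized positive part of $\nu_{t+1}-K[\nu_t]$. Then $K_t[\nu_t]=\nu_{t+1}$. Apply Lemma 3.2 to these kernels.

Let $\mathcal C^+$ consist of $\mathcal C$, the constant $1$, the sets $R_t$, and the slices of the $c_t$ under $K$. By (1), for $\mu\in\Delta$,

$$\|K_t[\mu]-K[\mu]\|\le2K[\mu](c_t)\le\gamma+2r\|\mu-\nu_t\|_{\mathcal C^+}. \tag{8}$$

*Step 2: a polynomial feedback law.* Introduce variables $x=(D_0,\dots,D_B,b_0,\dots,b_B)$ with each block in $\mathbb R^S$, so that $|\Omega|=2(B+1)2^l$. Later, $D_t$ will be $\rho_t-\nu_t$, and $E_t$ will describe the deviation from $\rho_t$. Products of functions on $S$ are pointwise. Put

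$$Y_t(E)=\theta\chi_{t+1}\big(K_t[\nu_t+D_t+E]-K_t[\nu_t+D_t]\big),$$

and define polynomials in $x$ by

$$V_0=b_0,\qquad E_t=\sum_{s\le t}\theta^{t-s}V_s\Gamma_{s,t},\qquad V_{t+1}=b_{t+1}+Y_t(E_t)-\theta E_tL_t .$$

They have no constant term. The definition of $\Theta_{s,t}$ gives

$$E_{t+1}=b_{t+1}+Y_t(E_t)-\nu_{t+1}w_t,\qquad w_t(z)=\sum_{s\le t}\theta^{t+1-s}\frac{(V_s\Theta_{s,t})(z)}{\nu_{t+1}(z)}, \tag{9}$$

where $w_t(z)=0$ if $\nu_{t+1}(z)=0$.

In the multilinear expansion of $Y_t(E)$, the terms with one $E$ and no $D_t$ sum to $\theta EL_t$. Thus $|E|_\varrho\le\varrho_1$ implies

$$|Y_t(E)-\theta EL_t|_\varrho\le\theta r|E|_\varrho\big((1+2\varrho_1)^{r-1}-1\big)\le\theta\frac{\varrho}{\varrho_1}|E|_\varrho,\qquad|Y_t(E)|_\varrho\le1 .$$

By induction and Lemma 3.2(b),(c),

$$|V_t|_\varrho\le2\varrho,\qquad|E_t|_\varrho\le\varrho_1,\qquad|w_t(z)|_\varrho\le M .$$

Let $E_t^0$ be $E_t$ with $b_1=\dots=b_B=0$. The same induction, with a factor $\theta^t$ in the first two bounds, gives $|E_t^0|_\varrho\le\theta^t\varrho_1$.

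Let a bar denote truncation at degree $m$. The polynomial $Y_t(\bar E_t)$ has degree at most $rm$, and it agrees with $Y_t(E_t)$ up to degree $m$. Let $Z_t$ be its part of degree greater than $m$. Then (9) gives

$$\bar E_{t+1}=b_{t+1}+Y_t(\bar E_t)-Z_t-\nu_{t+1}\bar w_t . \tag{10}$$

Apply Lemma 3.3, with $n=rm$ and $X=4(B+1)$, to all the polynomials $\bar E_t(g)$, $\bar w_t(z)$, $Z_t(z)$ and $\bar E_B^0(z)$, where $g\in\mathcal C^+$ and $z\in S$. Let $F(\nu)$ consist of $\mathcal C^+$ and the restrictions of the members of $\Phi$ to the $2(B+1)$ blocks. This family depends only on $\nu$, $K$, $\mathcal C$ and $\eta$, and $\ln|F(\nu)|\le(rh/\eta)^{O(1)}$.

Whenever $\|x\|\le X$ and $\|x\|_\Phi\le\kappa\varrho/2$, summing geometric series gives

$$\|\bar E_t\|_{\mathcal C^+}\le2\kappa,\qquad|\bar w_t(z)|\le\beta,\qquad\|Z_t\|\le2^{l-m},\qquad\|\bar E_B^0\|\le2^l\theta^B\le\eta . \tag{11}$$

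*Step 3: approximate positivity.* Put $d_{t+1}=\rho_{t+1}-K_t[\rho_t]$. By (8), $\|d_{t+1}\|\le3r\gamma$. For $0\le\xi\le\Xi$, let $x(\xi)$ be given by

$$D_t=\rho_t-\nu_t,\qquad b_0=\sigma-\rho_0,\qquad b_t=\xi\,(|d_t|-\beta D_t)\quad(t\ge1),$$

where $|d_t|$ is the pointwise absolute value. Every block has norm at most $2$, and

$$\|x(\xi)\|_\Phi\le(B+1)(3+3r\Xi)\gamma\le\kappa\varrho/2 .$$

So (11) applies. Put $\sigma_t=\rho_t+\bar E_t(x(\xi))$. Then $\sigma_0=\sigma$, and (10) becomes

$$\sigma_{t+1}=\theta\chi_{t+1}K_t[\sigma_t]+a_{t+1}-Z_t, \tag{12}$$

where

$$a_{t+1}=(1-\theta\chi_{t+1}-\xi\beta)\rho_{t+1}+\big(\theta\chi_{t+1}d_{t+1}+\xi|d_{t+1}|\big)+(\xi\beta-\bar w_t)\nu_{t+1}.$$

For $1\le\xi\le\Xi$, each of the three terms of $a_{t+1}$ is nonnegative.

Fix such a $\xi$, and let $n_t$ be the norm of the negative part of $\sigma_t$. By (11), $|\sigma_t(S)-1|\le2\tau$. If $n_t\le\tau$, then $\|\sigma_t\|\le1+4\tau$, and so $\|K_t[\sigma_t]-K_t[\sigma_t^+]\|\le2rn_t$. Now (12) gives $n_{t+1}\le2rn_t+2^{l-m}$. Since $n_0=0$, induction yields

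$$n_t\le(2r)^t2^{l-m}\le\tau,\qquad\|\sigma_t\|\le1+4\tau\qquad(0\le t\le B,\ 1\le\xi\le\Xi). \tag{13}$$

*Step 4: reaching the target.* For a test $g$, consider $p(\xi)=\bar E_B(x(\xi))(g)$. This polynomial has degree at most $m$. By (13), $|p|\le3$ on $[1,\Xi]$, and by (11), $|p(0)|\le\eta$.

Let $p^*$ be the maximum of $|p|$ on $[0,\Xi]$. Lemma A.3 gives $|p'|\le\eta p^*/6$ on this interval. Hence $p^*\le3+p^*/2$, so $p^*\le6$ and $|p(1)|\le2\eta$. Since $g$ was arbitrary,

$$\|\sigma_B-\rho_B\|\le2\eta\qquad\text{when }\xi=1 . \tag{14}$$

*Step 5: normalization.* Take $\xi=1$, and put $\hat\sigma_t=\sigma_t^+/\|\sigma_t^+\|$. Then $\hat\sigma_0=\sigma$, and

$$\|\hat\sigma_t-\sigma_t\|\le4\tau,\qquad\|\hat\sigma_t-\nu_t\|_{\mathcal C^+}\le4\tau+2\kappa+\gamma\le7\tau\le\eta .$$

Since $\rho_{t+1}(R_{t+1})\le\eta+\gamma$, we have

$$\|a_{t+1}\|=a_{t+1}(S)\le2\eta+\gamma+6r\gamma+\beta\le3\eta .$$

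Put $u=\theta\chi_{t+1}K_t[\hat\sigma_t]$. By (12),

$$\|\hat\sigma_{t+1}-u\|\le4\tau+8r\tau+3\eta+\tau\le4\eta .$$

Also $0\le u\le K_t[\hat\sigma_t]$, so $\|K_t[\hat\sigma_t]-u\|=1-u(S)\le4\eta$. By (8), $\|K_t[\hat\sigma_t]-K[\hat\sigma_t]\|\le\gamma+14r\tau\le\eta$. Thus $\hat\sigma$ is a $9\eta$-pseudo-orbit of $K$.

Finally, replace $\hat\sigma_B$ by $\rho_B$. By (14), this adds at most $2\eta+4\tau\le3\eta$ to the last error. Q.E.D.

**Proof of Theorem 3.1.** Put $\eta=\epsilon/14$. For a kernel with $rj$ parents, Lemma 3.4 has $1/\gamma\le(rjh/\eta)^{O(1)}$. We can therefore choose $j=O(\ln(rh/\eta))$ with $2^{-j}\le\gamma/8$. Fix the corresponding kernel $K$ from Definition 2.1, and take $B,H,\gamma,F$ from Lemma 3.4. Below, "poly" means $(rh/\epsilon)^{O(1)}$.

Let $\delta'=\delta/3T$, and let $s_i=2iB$ for $0\le i\le T/2B$. Continue the GA beyond generation $T$ as needed. Conditionally on all generations before $s_i$, the run from $s_i$ onward satisfies (3), by Lemma A.1. We apply Lemma 3.1 to this conditional law twice, with parameters $\gamma/2$ and $\delta'$.

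First use the window $[s_i,s_i+3B]$ and the tests

$$F'(\nu)=F(\nu_B,\dots,\nu_{2B})\cup F(\nu_{2B},\dots,\nu_{3B}).$$

This gives a list $\mathcal L_i$, determined by the generations before $s_i$, with $|\mathcal L_i|\le e^{\rm poly}\ln(1/\delta')$. Except with probability $\delta'$, some $\nu^i\in\mathcal L_i$, now indexed by generation, satisfies

$$\|P_t-\nu^i_t\|_{F'(\nu^i)}\le\gamma/2\qquad(s_i\le t\le s_i+3B).$$

For $i=0$ we also have $\|\nu^0_0-\mu_0\|\le\gamma/2$.

Second, for $i\ge1$, use the window $[s_i,s_i+2B]$ and the single family

$$F_i^*=\bigcup_{\nu\in\mathcal L_{i-1}\cup\mathcal L_i}F'(\nu).$$

This family is determined before generation $s_i$, and $\ln|F_i^*|\le{\rm poly}+\ln\ln(1/\delta')$. Except with probability $\delta'$, there is a $\gamma/2$-pseudo-orbit $\rho^i$ of $K$ with

$$\|P_t-\rho^i_t\|_{F_i^*}\le\gamma/2\qquad(s_i\le t\le s_i+2B).$$

Both applications require only $N\ge{\rm poly}\cdot\ln(1/\delta')$, which follows from (2) when $c$ is large enough. There are at most $3T$ applications, so all succeed with probability at least $1-\delta$.

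On this event, follow $\nu^0$ on $[0,s_1]$. Suppose that we have reached $\nu^{i-1}_{s_i}$.

* On $[s_i,s_i+B]$, the sequences $\rho^i$ and $\nu^{i-1}$ are within $\gamma$ on $F'(\nu^{i-1})$, because both are within $\gamma/2$ of $P_t$. Lemma 3.4, with reference sequence $\nu^{i-1}$ and target $\rho^i$, takes us to $\rho^i_{s_i+B}$.
* On $[s_i+B,s_{i+1}]$, the sequences $\rho^i$ and $\nu^i$ are likewise within $\gamma$ on $F'(\nu^i)$. Lemma 3.4, with $\nu^i$ as both reference sequence and target, takes us to $\nu^i_{s_{i+1}}$.

Concatenating these pieces gives a $12\eta$-pseudo-orbit of $K$, and hence an $\epsilon$-pseudo-orbit of $G$. It starts within $\epsilon$ of $\mu_0$. At every time it is within $\eta+\gamma/2\le\epsilon$ of $P_t$ on $\mathcal C$. Q.E.D.

**Remark 3.1:** The exponent $c$ produced by this proof is large. For short runs, Lemma 3.1 alone gives a better bound. If $G$ is given by a kernel with $r$ parents, then a population of size

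$$O\big(Tl\,(r^3l+\ln(T+1))/\epsilon^4+\ln(1/\delta)/\epsilon^2\big)$$

is $(\epsilon,\delta,T)$-faithful over all schemata.

## IV. Implicit Parallelism and Its Limits

Theorem 3.1 turns perturbation-tolerant statements about the model into statements about the algorithm.

**Corollary 4.1** Let $G$ be $r$-local, and let $N\ge(rl/\epsilon)^c\ln(3T/\delta)$. Suppose that for each schema $\mathcal L$ and each $t\le T$ there is an interval $I_{t,\mathcal L}$ such that every $\epsilon$-pseudo-orbit starting within $\epsilon$ of $\mu_0$ has $\nu_t(\mathcal L)\in I_{t,\mathcal L}$. Then, with probability at least $1-\delta$, every $P_t(\mathcal L)$ is within $\epsilon$ of $I_{t,\mathcal L}$.

Proof. Apply the hypothesis to the pseudo-orbit given by Theorem 3.1. Q.E.D.

For example, if the perturbed model reaches a schema and keeps it at high frequency, then so does the GA, for a number of generations exponential in $N/(rl/\epsilon)^c$. The hypothesis may be verified using total variation or entropy, although these quantities need not be close for the finite population and the model.

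**Remark 4.1:** Let $G$ be given by a two-parent kernel, and suppose that the kernel and $\mu_0$ can be sampled in polynomial time. Suppose also that all $\epsilon$-pseudo-orbits starting within $\epsilon$ of $\mu_0$ agree on whether the first bit has frequency at least $2/3$ or at most $1/3$ at time $T$, where $\epsilon<1/6$. Then the GA decides which is the case in randomized time polynomial in $l$, $T$ and $1/\epsilon$. Hence the hardness result of [13] cannot be made to tolerate inverse-polynomial perturbations unless $\mathrm{BPP}=\mathrm{PSPACE}$.

We next bound the memory of the model. Call a nonempty set $U\subseteq\Delta$ an *$\epsilon$-trap* if every $\epsilon$-pseudo-orbit that starts in $U$ stays in $U$. Counting separated points of $\Delta$ gives only a doubly exponential bound on the number of disjoint traps.

**Theorem 4.1** Let $G$ be $r$-local, and let $0<\epsilon<1$. There is a set $\mathcal A\subseteq\Delta$ with $|\mathcal A|\le\exp((rl/\epsilon)^{O(1)})$ such that from every $\mu\in\Delta$ some $\epsilon$-pseudo-orbit reaches $\mathcal A$ within $(rl/\epsilon)^{O(1)}$ generations. In particular, there are at most $\exp((rl/\epsilon)^{O(1)})$ pairwise disjoint $\epsilon$-traps.

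Proof. Choose $\eta,K,B,\gamma,F$ as in the proof of Theorem 3.1, with $\mathcal C=\{S\}$ and $h=l$. By the usual volume bound, $\Delta$ has an $\epsilon$-net $\mathcal N$ with $|\mathcal N|\le(3/\epsilon)^{2^l}$.

Let $P_0$ be uniform on $\mathcal N$, and put $P_{t+1}=GP_t$. Then (3) holds for every $N$. Apply Lemma 3.1 with $W=B$ and $\delta=1/(2|\mathcal N|)$. The resulting list has size $\exp((rl/\epsilon)^{O(1)})$, because it depends on $\delta$ only through the factor $\ln(1/\delta)$. Every point of $\mathcal N$ has probability greater than $\delta$, so it is within $\gamma$ of $\nu_0$ on $F(\nu)$ for some $\nu$ in the list.

Let $\mathcal A$ be the set of endpoints $\nu_B$. From $\mu$, move to a point of $\mathcal N$ within $\epsilon$ of $G\mu$, and then apply Lemma 3.4 with $\rho=\nu$. This reaches $\mathcal A$. Every $\epsilon$-trap therefore meets $\mathcal A$. Q.E.D.

We close with three examples that show which features of Theorem 3.1 are necessary.

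**Proposition 4.1**

(a) There is a canonical GA with fitness ratio $8$ for which a schema has frequency at least $1/8$ in generation $l$ of the unperturbed model, but is absent from $P_l$ with probability at least $1-N(l+1)2^{-l}$.

(b) For $l\ge64$ there are a two-parent kernel, an initial distribution and a single set $C$ such that no $N\le l/64$ is $(1/16,\delta,\lfloor l/64\rfloor)$-faithful over $\{C\}$, for any $\delta<1$.

(c) For the canonical GA with mutation probability $1/2$, every size that is $(1/4,1/2,T)$-faithful over the schemata satisfies $N\ge\log_2T$.

Proof. (a) Let $f=8$ at the all-ones string and $f=1$ elsewhere. Take uniform initialization, crossover probability at most $1/2$, and mutation probability at most $1/2l$. A child is an unchanged copy of its first parent with probability at least $1/4$. Hence the frequency $x_t$ of the all-ones string in the model satisfies

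$$x_{t+1}\ge\frac{2x_t}{1+7x_t}.$$

It follows that $1/x_t\le2^{l-t}+7$, and so $x_l\ge1/8$.

Until this string appears, the finite GA coincides with the GA for constant fitness. In that GA every individual is uniformly distributed, by symmetry. A union bound completes the proof.

(b) Identify strings with subsets of $\{1,\dots,l\}$. Let the child be the union of its parents, and let $\mu_0$ be uniform on the singletons. Put $n=\lfloor l/64\rfloor$ and $C=\{x:|x|>n\}$. If $N\le n$, then $P_t(C)=0$ for all $t$.

Consider a $1/16$-pseudo-orbit that starts within $1/16$ of $\mu_0$. Each perturbation changes the probability of a set by at most $1/32$. For $|J|\le n$, the quantity $q_t=\nu_t\{x\subseteq J\}$ satisfies $q_0\le3/64$ and $q_{t+1}\le q_t^2+1/32$. Hence $q_t\le1/16$ for all $t$.

Put $a_t=\nu_t\{|x|\le t\}$, so that $a_0\le1/32$. If a union has at most $t+1$ elements, then either both parents have at most $t$ elements, or one has exactly $t+1$ and contains the other. Thus, for $t<n$,

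$$a_{t+1}\le a_t^2+1/8+1/32 .$$

By induction $a_n\le1/4$, so $\nu_n(C)\ge3/4$.

(c) Here $G\mu$ is uniform for every $\mu$. For $t\ge1$, every $1/4$-pseudo-orbit gives the schema $1*\cdots*$ frequency at least $3/8$. This schema is absent from each of the generations $1,\dots,T$ independently with probability $2^{-N}$. Faithfulness therefore requires $(1-2^{-N})^T\ge1/2$, which implies $2^N\ge T$. Q.E.D.

## V. Conclusion and Future Directions

We have shown that implicit parallelism holds for whole runs. A population polynomial in the encoding length and logarithmic in the running time follows a slightly perturbed infinite population on all schemata. Conversely, the part of the infinite-population model that tolerates perturbation has only polynomial memory. Both results need only that a child can be generated from a few random members of the previous generation.

We have not determined the optimal power of $l$. Proposition 4.1(b) shows that it is at least one, and our exponent is far too large for practical population sizing. It is natural to ask whether $N=O(l+\ln T)$ suffices for fixed $r$, $\epsilon$ and $\delta$, which would extend Gao's linear bound to whole runs without loss. Truncation selection and real-coded GAs are not covered by our hypotheses and also deserve study.

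## Appendix A. Three useful inequalities

The first two results can be found in [20], and the third in [21].

**Lemma A.1 (Hoeffding's Lemma)** If $Y$ is the average of $k$ independent random variables with values in $[-X,X]$, then $\mathbb Ee^{s(Y-\mathbb EY)}\le e^{s^2X^2/2k}$ for all real $s$.

**Lemma A.2** Suppose that $\mathbb Ee^{sY_i}\le e^{s^2v/2}$ for all real $s$ and $1\le i\le n$. Then $\mathbb EY_i=0$, and

$$\mathbb P(|Y_i|>a)\le2e^{-a^2/2v}\quad(a>0),\qquad\mathbb E\max_i|Y_i|\le\sqrt{2v\ln(2n)} .$$

**Lemma A.3 (Markov's Polynomial Inequality)** If $p$ is a real polynomial of degree at most $m$, then

$$\max_{[0,\Xi]}|p'|\le\frac{2m^2}{\Xi}\max_{[0,\Xi]}|p| .$$
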